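\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Fc}{\mathcal F}
\newcommand{\Xc}{\mathcal X}
\newcommand{\Yc}{\mathcal Y}
\newcommand{\Mc}{\mathcal M}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\gen}{\operatorname{gen}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ms}[1]{\{\!\!\{#1\}\!\!\}}

\title{Homomorphism Generalization Bounds for Graph Neural Networks\\
without Optimal Transport}
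\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Homomorphism counts describe which graphs a Graph Neural Network (GNN) can
tell apart, and Li, Kim and Wang used them to bound its generalization gap.
Their proof rests on an optimal transport margin theorem. We give a short
proof whose only external tool is McDiarmid's inequality. For a given model,
their bounds follow exactly as stated from one application of that
inequality. For trained models, we observe that the errors in each class form
a set of homomorphism vectors, and that this set matters only when the margin
varies within the class by more than the margin threshold. The resulting
bounds hold simultaneously over classifiers and encoders, for graphs and for
nodes. In general, such uniformity requires explicit corrections to the
original formulas, and we show by counterexample that they cannot be dropped.
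\end{abstract}

\section{Introduction}
\label{sec:intro}
A model can overfit only along distinctions that it is able to make. For many
Graph Neural Networks (GNNs), these distinctions are described by
homomorphism counts. \citet{li2024} turned this into a generalization bound.
Their main result (Corollary~4.2, with a data-dependent version in Lemma~4.3)
controls the generalization gap by the KL divergence between the homomorphism
vectors of two samples from the same class.

Their proof starts from the margin theorem of \citet{chuang2021}, which is
proved with a ramp loss and Kantorovich--Rubinstein duality. It then passes
from Wasserstein distance to total variation, and from there to KL
divergence, all in the embedding space. A factorization lemma, a pushforward
identity and the data processing inequality finally carry the divergence over
to homomorphism vectors.

In this work, we start from \emph{the set of misclassified inputs}. It is
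already a set of homomorphism vectors, so its true and empirical masses differ
by at most a total variation distance, by definition. The ramp loss, the
transport theory and the transfer between spaces are then unnecessary.

The order of quantifiers needs care. \citet{li2024} state their bounds for one
model, and the sequel \citep[Theorem~5.1]{li2025} explicitly chooses the model
before the sample. The margin theorem they invoke, however, speaks of all
classifiers at once. We treat both readings.
\begin{itemize}
\item \textbf{A given model.} We prove both bounds as stated, with the same
constants and no added hypothesis (Theorem~\ref{thm:stated}).
\item \textbf{All models at once.} We prove uniform versions in which the
encoder may also be trained, and in which the Lipschitz factor is replaced by
a smaller $0/1$ factor (Theorems~\ref{thm:uniform} and~\ref{thm:data}). The
original expectation bound follows when the class sizes are proportional and
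the constants are common to the model family. Otherwise it acquires explicit
corrections (Corollary~\ref{cor:lip}).
\item \textbf{Limits.} The uniform statement with no such conditions and no
corrections is false (Proposition~\ref{prop:false}).
\end{itemize}

\section{Related Work}
\paragraph{Generalization Bounds}
Concentration of the error of a fixed classifier is classical
\citep{hoeffding1963}. Theorem~\ref{thm:stated} only points out that it
suffices here. Our uniform argument keeps the split by class and the second
independent sample of \citet{chuang2021}, whose argument fixes the encoder and
uses one Lipschitz constant for the whole classifier family. Comparing true
and empirical masses on a partition of the inputs is the idea behind the
robustness bounds of \citet{xu2012}. Bounding a change in class-conditional
error by total variation is also standard; see \citet{zhou2026} for a recent
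use.

\paragraph{Generalization in GNNs}
The closest work is \citet{li2024}, from which we take the bounds and the use
of the Pinsker and Bretagnolle--Huber inequalities. \citet{li2025} give a
Wasserstein variant, again through \citet{chuang2021}. \citet{park2026} give a
transductive transport bound with a term for mismatched class proportions,
which precedes our term $\Lambda$. The partition into indistinguishable graphs
is related to VC dimension by \citet{morris2023} and to Rademacher complexity
by \citet{carrasco2025}. \citet{vasileiou2025} replace it by metric coverings.

\paragraph{Homomorphism GNNs}
\citet{dvorak2010} and \citet{dell2018} characterize Weisfeiler--Leman
equivalence by homomorphism counts. \citet{barcelo2021} extend this to GNNs
that receive pattern counts as features. For completeness we reprove the
direction we need, by an interpolation argument in the manner of
\citet{dvorak2010}.

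\section{Preliminaries}
\subsection{Homomorphisms and $\Fc$-pattern Trees}
Graphs are finite, nonempty, undirected and unlabelled, so there are countably
many of them. We write $\hom(T,G)$ for the number of edge-preserving maps from
$T$ to $G$. For rooted graphs the maps must also preserve the root.

Fix a finite set $\Fc$ of rooted patterns and a depth $L$. An
\emph{$\Fc$-pattern tree} is a rooted tree with any number of copies of
patterns from $\Fc$ glued, by their roots, to each node. Its depth is that of
the underlying tree. Let $T_L(\Fc)$ be the set of those of depth at most $L$.
The \emph{homomorphism vector} of an input $x$ is
\[
\kappa(x)=\bigl(\hom(T,x)\bigr)_{T\in T_L(\Fc)},
\]
where the root of $T$ is ignored if $x$ has no root.

\subsection{Graph Neural Networks}
\begin{definition}[Admissible Encoder]
An encoder $\phi$ with values in a Euclidean space is \emph{admissible} if
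$\kappa(x)=\kappa(x')$ implies $\phi(x)=\phi(x')$.
\end{definition}
Admissibility is the only property of the architecture that \citet{li2024} use
in their proof. They take it from \citet{barcelo2021}, whose $\Fc$-MPNNs
compute
\begin{equation}
\label{eq:mpnn}
\xi^{(0)}_v=\bigl(\hom(F,G^v)\bigr)_{F\in\Fc},\qquad
\xi^{(l+1)}_v=\mathrm{upd}_l\bigl(\xi^{(l)}_v,\ms{\xi^{(l)}_u: u\in N(v)}\bigr).
\end{equation}
Here $G^v$ is $G$ rooted at $v$. The node encoder is $\xi^{(L)}_v$, and the
graph encoder is a function of the multiset $\ms{\xi^{(L)}_v:v\in V_G}$. Both
are admissible for all weights (Lemma~\ref{lem:mpnn}).

\subsection{Divergences}
For distributions on a countable set, let
\[
\TV(P,Q)=\max_B\,\bigl(P(B)-Q(B)\bigr)=\tfrac12\sum_z|P(z)-Q(z)|.
\]
Put $\Omega(t)=\sqrt{\min(t/2,\,1-e^{-t})}$, with $\Omega(\infty)=1$. The
Pinsker and Bretagnolle--Huber inequalities say that
$\TV(P,Q)\le\Omega(\KL(P\|Q))$ (Lemma~\ref{lem:pinsker}).

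\section{Generalization Bounds through Error Sets}
\label{sec:bounds}
We first treat graph classification and then node classification. All proofs
are in Appendix~\ref{app:proofs}.

\paragraph{Analysis Setup.}
Let $\Xc$ be the set of inputs and $\Yc=\{1,\dots,K\}$, with $K\ge2$. A
distribution $\mu$ on $\Xc\times\Yc$ has class probabilities $\pi_c>0$ and
class-conditional laws $\mu_c$. A \emph{model} $h=f\circ\phi$ consists of an
encoder and a classifier $f=(f_1,\dots,f_K)$. It is admissible if $\phi$ is.
Its margin is
\[
\rho(x,c)=f_c(\phi(x))-\max_{c'\ne c}f_{c'}(\phi(x)).
\]
For a training sample $(x_i,y_i)_{i=1}^m$ and $\gamma>0$, the generalization
gap is
\[
\gen(h)=\Pr_{(x,y)\sim\mu}[\rho(x,y)\le0]
-\frac1m\sum_{i=1}^m\one[\rho(x_i,y_i)\le\gamma].
\]
Let $\beta_c$ be the diameter of $\phi(\supp\mu_c)$. Let $L_c$ be the least
constant with $|\rho(x,c)-\rho(x',c)|\le L_c\|\phi(x)-\phi(x')\|$ for all
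$x,x'$. Infinite values are allowed, with $0\cdot\infty=0$. For
$\delta\in(0,1)$, put $\varepsilon(\delta)=\sqrt{\log(1/\delta)/(2m)}$.

\subsection{Graph-level Generalization Bounds}
Let $S_c$ be the list of training inputs with label $c$, and let $m_c$ be its
length.

\begin{assumption}
\label{ass:sample}
Given the labels, the inputs are independent and $x_i\sim\mu_{y_i}$.
\end{assumption}
This covers i.i.d.\ samples from $\mu$. It also covers \emph{proportional}
samples, whose labels are prescribed so that $m_c=\pi_cm$.

Let $P_c$ be the law of $\kappa(x)$ for $x\sim\mu_c$, and let $P_S$ be the
empirical law of $\kappa$ on a list $S$. Define $\omega_c(0)=0$ and
\[
\omega_c(k)=\E_{S,\tilde S\sim\mu_c^k}\,
\Omega\bigl(\KL(P_S\|P_{\tilde S})\bigr)\qquad(k\ge1).
\]
The \emph{expectation bound} of \citet{li2024} is
\begin{equation}
\label{eq:E}
\gen(h)\le\sum_c\pi_c\frac{L_c\beta_c}{\gamma}\,\omega_c(m_c)
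+\varepsilon(\delta).
\end{equation}

For their \emph{data-dependent bound}, fix $n\ge1$ and put
$k_c=\lfloor m_c/(2n)\rfloor$ and $m'=\sum_ck_c$. (They reuse the letter $m$
for $m'$.) For each class take lists $S^1,\tilde S^1,\dots,S^n,\tilde S^n$
which, given the labels, are independent with law $\mu_c^{k_c}$. They may be
fresh data or disjoint blocks of $S_c$. Put
\[
\hat\omega_c=\frac1n\sum_{j=1}^n
\Omega\bigl(\KL(P_{S^j}\|P_{\tilde S^j})\bigr),
\qquad
\eta_c=2\sqrt{\frac{\log(2K/\delta)}{nk_c}}.
\]
The bound is
\begin{equation}
\label{eq:D}
\gen(h)\le\sum_c\pi_c\frac{L_c\beta_c}{\gamma}\,(\hat\omega_c+\eta_c)
+\sqrt{\frac{\log(2/\delta)}{2m'}}.
\end{equation}
Bounds involving $\eta_c$ are read as vacuous if some $k_c$ is zero.

\begin{theorem}[The Bounds of Li, Kim and Wang]
\label{thm:stated}
Fix a model $h$ and $\gamma>0$. For an i.i.d.\ sample, \eqref{eq:E} and
\eqref{eq:D} hold with probability at least $1-\delta$.
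\end{theorem}

The proof shows that, for a given model, the divergence terms can be deleted.
They are needed only when the model depends on the sample, which is the case
we turn to next.

\subsection{Extending to Trained Models}
Call a class \emph{active} if $L_c\beta_c>\gamma$, and let $A(h,\gamma)$ be
the set of active classes. Define
\[
\hat\pi_c=\frac{m_c}{m},\qquad
w_c=\min(\pi_c,\hat\pi_c),\qquad
\Lambda=\TV(\pi,\hat\pi)=\sum_c(\pi_c-w_c),\qquad
\tau_c=\TV(P_c,P_{S_c}),
\]
with $\tau_c=0$ if $m_c=0$. These four quantities do not depend on the model,
and $\Lambda=0$ for a proportional sample.

\begin{lemma}[Error Set Bound]
\label{lem:key}
Suppose that $x_i\in\supp\mu_{y_i}$ for all $i$, as holds almost surely. Then
every admissible $h$ and every $\gamma>0$ satisfy
\[
\gen(h)\le\Lambda+\sum_{c\in A(h,\gamma)}w_c\tau_c.
\]
\end{lemma}

The model enters the right-hand side only through its active set. It is
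therefore enough to control one random variable.

\begin{theorem}[Uniform Expectation Bound]
\label{thm:uniform}
Fix $A\subseteq\Yc$. Under Assumption~\ref{ass:sample}, with probability at
least $1-\delta$, all admissible $h$ and all $\gamma>0$ with
$A(h,\gamma)\subseteq A$ satisfy
\[
\gen(h)\le\sum_{c\in A}\pi_c\,\omega_c(m_c)+\varepsilon(\delta)+\Lambda.
\]
\end{theorem}

The Lipschitz factors of \eqref{eq:E} return through the inequality
$\one[t>1]\le t$ for $t\ge0$.

\begin{corollary}
\label{cor:lip}
Under Assumption~\ref{ass:sample}, each of the following holds with
probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] \emph{Common constants.} Let $\gamma$ and a family of admissible
models be fixed in advance, and let $a_c\ge L_c\beta_c/\gamma$ throughout the
family. Then all its members satisfy
\[
\gen(h)\le\sum_c\pi_ca_c\,\omega_c(m_c)+\varepsilon(\delta)+\Lambda.
\]
\item[(ii)] \emph{Individual constants.} All admissible $h$ and all $\gamma>0$
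satisfy
\[
\gen(h)\le\sum_c\pi_c\frac{L_c\beta_c}{\gamma}\,\omega_c(m_c)
+\varepsilon(2^{-K}\delta)+\Lambda.
\]
\end{enumerate}
\end{corollary}

For a proportional sample, part (i) is exactly \eqref{eq:E}, uniformly over
the family. The data-dependent bound has more slack, and often needs no
correction even with i.i.d.\ labels and individual constants.

\begin{theorem}[Uniform Data-dependent Bound]
\label{thm:data}
Under Assumption~\ref{ass:sample}, with probability at least $1-\delta/2$, all
admissible $h$ and all $\gamma>0$ satisfy
\begin{equation}
\label{eq:DU}
\gen(h)\le\sum_{c\in A(h,\gamma)}\pi_c(\hat\omega_c+\eta_c)+\Lambda.
\end{equation}
Suppose further that the sample is proportional, or that it is i.i.d.\ and
$2^K-2\le(2/\delta)^{2n-1}$. Then, with probability at least $1-\delta$,
\eqref{eq:D} holds for all admissible $h$ and all $\gamma>0$.
\end{theorem}

The condition on $K$ always holds for two classes. At $\delta=0.01$, the value
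used in the experiments of \citet{li2024}, it holds for all $K\le7$ and all
$n$.

\subsection{Extending to Node-level Generalization Bounds}
For node classification, \citet{li2024} assume that nodes, together with their
ego-graphs, are i.i.d. Our proofs apply unchanged when $\Xc$ consists of rooted
graphs. Their node-level bounds (Corollary~4.5 and Lemma~4.6) differ from
\eqref{eq:E} and \eqref{eq:D} in two ways. The first bound has the larger term
$\varepsilon(\delta/2)$, and both replace $\beta_c$ by the Euclidean diameter
$\alpha_c$ of $\kappa(\supp\mu_c)$.

For Theorem~\ref{thm:stated} it is enough that $\alpha_c\ge0$. For the uniform
results it is enough that $\alpha_c\ge\beta_c$, which holds for every
admissible encoder. Indeed, if $\alpha_c=0$ then $\beta_c=0$. Otherwise some
rooted pattern tree has counts $a\ne b$ on two inputs of class $c$. Gluing $r$
copies at the root gives the distinct integer counts $a^r,b^r$ for every
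$r\ge1$, so $\alpha_c=\infty$.

\section{Implications}
\subsection{Implication of $L_c$ and $\beta_c$}
In our bounds, the Lipschitz constant and the diameter only decide whether a
class is counted. Once $L_c\beta_c$ exceeds $\gamma$, increasing it costs
nothing. Taking $A=\Yc$ in Theorem~\ref{thm:uniform} gives a bound for all
admissible models in which neither quantity appears.

\subsection{Implication of Uniformity}
Corollary~\ref{cor:lip} has two corrections: the term $\Lambda$ and, in part
(ii), a confidence term that grows with $K$. Neither can be dropped, even for
a fixed encoder.

\begin{proposition}
\label{prop:false}
Fix $\delta$, $\gamma$ and $n$. For each statement below and each $K$, there
are a distribution, a sample size and an admissible encoder such that the
statement holds with probability tending to $1$ as $K\to\infty$.
\begin{enumerate}
\item[(a)] The sample is i.i.d., every $\beta_c$ is zero, and some classifier
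has $\gen(h)=\Lambda$ and violates both \eqref{eq:E} and \eqref{eq:D}.
\item[(b)] The sample is proportional, and some classifier violates
\eqref{eq:E} with its individual constants $L_c$.
\end{enumerate}
\end{proposition}

Part (a) also shows that Theorem~\ref{thm:data} needs some restriction on $K$
in the i.i.d.\ case. All within-class transport costs vanish in that example.
It therefore applies equally to Theorem~2 of \citet{chuang2021}, if that
theorem is read with i.i.d.\ labels and a single event for all classifiers.

\section{Conclusion}
For a given model, the homomorphism bounds of \citet{li2024} follow from the
concentration of one average. For trained models, an error set argument and
the same concentration inequality give uniform versions, with corrections that
cannot in general be omitted. Neither argument needs optimal transport.

\appendix
\section{Missing Proofs}
\label{app:proofs}
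We state the one external result that we use and a standard averaging step,
and then prove the bounds in order. The last two subsections contain the
counterexamples and proofs of the two known facts quoted in the preliminaries.

\subsection{Concentration and Averaging}
\begin{theorem}[\citealp{mcdiarmid1989}]
Let $Z$ be a function of $N$ independent random variables that changes by at
most $b$ when one of them is changed. For $t>0$, each of the events
$Z-\E Z\ge t$ and $\E Z-Z\ge t$ has probability at most $\exp(-2t^2/(Nb^2))$.
\end{theorem}
For $N=m$, $b=1/m$ and $t=\varepsilon(\delta)$, this bound equals $\delta$.

\begin{lemma}
\label{lem:avg}
Given the labels, for $1\le k\le m_c$,
\[
\E\tau_c\le\E_{S,\tilde S\sim\mu_c^k}\TV(P_S,P_{\tilde S})\le\omega_c(k).
\]
\end{lemma}
\begin{proof}
Let $S$ consist of the entries of $S_c$ at $k$ uniformly random distinct
positions, and draw $\tilde S\sim\mu_c^k$ independently. Then $S\sim\mu_c^k$,
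and for every set $B$,
\[
P_c(B)-P_{S_c}(B)=\E\bigl[P_{\tilde S}(B)-P_S(B)\mid S_c\bigr]
\le\E\bigl[\TV(P_S,P_{\tilde S})\mid S_c\bigr].
\]
Maximize over $B$ and take expectations. The second inequality is
$\TV\le\Omega(\KL)$.
\end{proof}

\subsection{The Generalization Bounds}
\begin{proof}[Proof of Theorem~\ref{thm:stated}]
Let $Z=\frac1m\sum_i\one[\rho(x_i,y_i)\le0]$. Since $\gamma>0$, we have
$\gen(h)\le\E Z-Z$. By McDiarmid's inequality this is at most
$\varepsilon(\delta)$ with probability at least $1-\delta$. The right-hand
sides of \eqref{eq:E} and \eqref{eq:D} are at least $\varepsilon(\delta)$,
because their sums are nonnegative and $m'\le m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $r_c=\mu_c\{x:\rho(x,c)\le0\}$. Let $\hat r_c$ be the fraction of $S_c$
with margin at most $\gamma$, taken to be $1$ if $m_c=0$. Since
$w_c\le\pi_c$ and $w_c\le\hat\pi_c$,
\[
\gen(h)=\sum_c(\pi_cr_c-\hat\pi_c\hat r_c)
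\le\Lambda+\sum_cw_c(r_c-\hat r_c).
\]
Consider a class with $r_c>\hat r_c$. It suffices to show that it is active
and that $r_c-\hat r_c\le\tau_c$.

As $r_c>0$ and $\hat r_c<1$, there are $x,x'\in\supp\mu_c$ with
$\rho(x,c)\le0$ and $\rho(x',c)>\gamma$. Hence
$\gamma<\rho(x',c)-\rho(x,c)\le L_c\beta_c$, and the class is active.

Let $B=\{\kappa(x):\rho(x,c)\le0\}$. By admissibility, $\kappa(x)\in B$ if and
only if $\rho(x,c)\le0$. Thus $r_c=P_c(B)$ and $\hat r_c\ge P_{S_c}(B)$, which
gives $r_c-\hat r_c\le\tau_c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Condition on the labels and let $Z=\sum_{c\in A}w_c\tau_c$. By
Lemma~\ref{lem:key}, all the models in question have $\gen(h)\le\Lambda+Z$. By
Lemma~\ref{lem:avg}, $\E Z\le\sum_{c\in A}\pi_c\omega_c(m_c)$. Changing one
input of class $c$ changes $\tau_c$ by at most $1/m_c$, and so changes $Z$ by
at most $w_c/m_c\le1/m$. Hence $Z\le\E Z+\varepsilon(\delta)$ with probability
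at least $1-\delta$. This holds for every choice of labels, so it holds
unconditionally.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lip}]
For (i), apply Theorem~\ref{thm:uniform} to $A=\{c:a_c>1\}$. For (ii), apply it
to each of the $2^K$ sets $A$ with failure probability $2^{-K}\delta$, and then
take $A=A(h,\gamma)$. In both cases finish with $\one[t>1]\le t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:data}]
Condition on labels for which every $k_c\ge1$. For each class put
\[
U_c=\frac1n\sum_{j=1}^n\TV(P_{S^j},P_{\tilde S^j})\le\hat\omega_c,
\qquad s_c=\sqrt{\frac{\log(4K/\delta)}{nk_c}}.
\]
Lemma~\ref{lem:avg} gives $\E\tau_c\le\E U_c$. Apply McDiarmid's inequality to
$\tau_c$ with $N=m_c\ge2nk_c$ and $b=1/m_c$, and to $U_c$ with $N=2nk_c$ and
$b=1/(nk_c)$. Each of the inequalities
\[
\tau_c\le\E\tau_c+s_c/2,\qquad \E U_c\le U_c+s_c
\]
fails with probability at most $\delta/(4K)$. By a union bound, with
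probability at least $1-\delta/2$ every class has
\[
\tau_c\le\hat\omega_c+\tfrac32s_c\le\hat\omega_c+\eta_c.
\]
The last step uses $\log(4K/\delta)\le\frac32\log(2K/\delta)$ and
$(3/2)^{3/2}<2$. Lemma~\ref{lem:key} now gives \eqref{eq:DU}.

To deduce \eqref{eq:D}, note that its last term is at least
$t=\sqrt{n\log(2/\delta)/m}$, because $m'\le m/(2n)$. So it suffices to show
$\Pr[\Lambda>t]\le\delta/2$. For a proportional sample $\Lambda=0$. For an
i.i.d.\ sample, apply McDiarmid's inequality to $\hat\pi(B)$ for each nonempty
proper subset $B$ of $\Yc$. This gives
\[
\Pr[\Lambda>t]\le(2^K-2)e^{-2mt^2}=(2^K-2)(\delta/2)^{2n}\le\delta/2.
\qedhere
\]
\end{proof}

\subsection{The Counterexamples}
\begin{proof}[Proof of Proposition~\ref{prop:false}]
Let $\pi$ be uniform, and let $e_1,\dots,e_{2K}$ be the standard basis of
$\mathbb R^{2K}$. Put $\phi(G)=e_{\min(|V_G|,2K)}/\sqrt2$. This encoder is
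admissible, because $|V_G|$ is the homomorphism count of the one-node tree.
Its distinct values are at distance $1$. Let $G_j$ be the path on $j$ nodes,
and let $z_j=\phi(G_j)$.

(a) Let $\mu_c$ be the point mass at $G_c$, so $\beta_c=0$, and let $m=K^2$.
Put $J=\{c:\hat\pi_c>\pi_c\}$. Take $f_c(z)=2\gamma\one[z=z_c]$ for $c\in J$,
and $f_c=0$ otherwise. The margin of $(G_c,c)$ is $2\gamma$ for $c\in J$ and
$0$ otherwise. Hence $\gen(h)=\hat\pi(J)-\pi(J)=\Lambda$.

The centred binomial variable $Y=m_1-K$ has variance $\sigma^2=K-1$ and
$\E Y^4\le3\sigma^4+\sigma^2\le4\sigma^4$. H\"older's inequality gives
$\E|Y|\ge(\E Y^2)^{3/2}/(\E Y^4)^{1/2}\ge\sigma/2$. Therefore
$\E\Lambda=K\,\E|Y|/(2m)\ge\sigma/(4K)$, and McDiarmid's inequality gives
\[
\Pr\bigl[\Lambda\ge\sqrt{K-1}/(8K)\bigr]\ge1-e^{-(K-1)/32}.
\]
Also $\Pr[m_c<2n]\le4^n\,\E\,2^{-m_c}\le4^ne^{-K/2}$. So with probability
tending to $1$ every $k_c\ge1$, and then $m'\ge m/(4n)$. The right-hand sides
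of \eqref{eq:E} and \eqref{eq:D} are then at most $\sqrt{2n\log(2/\delta)}/K$.
For large $K$ this is less than $\sqrt{K-1}/(8K)$.

(b) Let $m=K$, with one input per class. Let $\mu_c$ give mass $p=1/16$ to
$G_{K+c}$ and mass $1-p$ to $G_c$. Then $\beta_c=1$ and
$\omega_c(1)=2p(1-p)$. Let $J$ be the set of classes $c$ whose training input
is $G_{K+c}$. Since $|J|/K\to p$ in probability, we may assume $|J|\ge2$. Take
\[
f_c(z)=2\gamma\one[z=z_{K+c}]\quad(c\in J),\qquad
f_c=\max_{j\in J}f_j-2\gamma\quad(c\notin J).
\]
For $c\notin J$ the margin is the constant $-2\gamma$. So $L_c=0$, and the
class adds nothing to the gap. For $c\in J$ the margin is $2\gamma$ at
$G_{K+c}$ and $0$ at $G_c$. It lies in $[-2\gamma,2\gamma]$ everywhere, so
$L_c\le4\gamma$.

It follows that $\gen(h)=(1-p)|J|/K$, while the sum in \eqref{eq:E} is at most
$8p(1-p)|J|/K=\gen(h)/2$. As $\gen(h)/2\to p(1-p)/2>0$ in probability and
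$\varepsilon(\delta)\to0$, the bound fails with probability tending to $1$.
\end{proof}

\subsection{Two Known Facts}
\begin{lemma}[Pinsker and Bretagnolle--Huber; see \citealp{tsybakov2009}]
\label{lem:pinsker}
Distributions $P,Q$ on a countable set satisfy
$\TV(P,Q)\le\Omega(\KL(P\|Q))$.
\end{lemma}
\begin{proof}
We may assume $D=\KL(P\|Q)<\infty$. Choose $B$ with
$t:=\TV(P,Q)=P(B)-Q(B)$. The function $s\mapsto\log\E_Qe^{s\one_B}$ has second
derivative at most $1/4$. Together with Jensen's inequality, this gives
\[
sP(B)-D=\E_P\log\bigl(e^{s\one_B}Q/P\bigr)
\le\log\E_Qe^{s\one_B}\le sQ(B)+s^2/8.
\]
Taking $s=4t$ yields $t^2\le D/2$. By Jensen and Cauchy--Schwarz,
\[
e^{-D}\le\Bigl(\sum\sqrt{PQ}\Bigr)^2
\le\sum\min(P,Q)\cdot\sum\max(P,Q)=1-t^2.\qedhere
\]
\end{proof}

\begin{lemma}[\citealp{barcelo2021}]
\label{lem:mpnn}
The node and graph encoders defined by \eqref{eq:mpnn} are admissible.
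\end{lemma}
\begin{proof}
Take graphs $G,H$ and let $V=V_G\sqcup V_H$. Each rooted pattern tree defines
a function on $V$, namely its rooted count at $v$ in the graph containing $v$.
Let $\Mc_l$ be the linear span of these functions for trees of depth at most
$l$. It contains the constants. It is closed under products, because gluing
trees at the root multiplies their counts. Since $V$ is finite, polynomial
interpolation shows that every real function of finitely many members of
$\Mc_l$ lies in $\Mc_l$.

We claim that $\one[\xi^{(l)}=z]\in\Mc_l$ for every value $z$. For $l=0$ this
holds because the coordinates of $\xi^{(0)}$ lie in $\Mc_0$. Attaching a new
root above the old one shows that, for $a\in\Mc_l$, the function
$v\mapsto\sum_{u\in N(v)}a(u)$ lies in $\Mc_{l+1}$. So if the claim holds for
$l$, then $\Mc_{l+1}$ contains both $\one[\xi^{(l)}=z]$ and the number of
neighbours with value $z$, for each of the finitely many values $z$ that
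occur. These functions determine $\xi^{(l+1)}$, which proves the claim.

If $\kappa(G^v)=\kappa(H^w)$, all members of $\Mc_L$ agree at $v$ and $w$, so
$\xi^{(L)}_v=\xi^{(L)}_w$. An unrooted count is the sum of the rooted counts
over all nodes. So if $\kappa(G)=\kappa(H)$, every member of $\Mc_L$ has the
same sum over $V_G$ as over $V_H$. By the claim, $G$ and $H$ then have the same
multiset of values $\xi^{(L)}$.
\end{proof}

\end{document}
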